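\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}
\usepackage[linesnumbered,algoruled,vlined]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{The Query Complexity of Submodular Maximization Under Binary Packing Constraints and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the cost of maximizing a monotone submodular function grows with the number $d$ of packing constraints. For matrix entries in $\{0,\dots,\Delta\}$ and arbitrary capacities, every constant approximation ratio below $1/2$ costs $(\Delta+1)^{\Theta(d)}$ value queries per element. The upper bound is a deterministic $(1/2-\varepsilon)$-approximate algorithm whose running time is linear in the size $n$ of the ground set. The lower bound is unconditional, and holds for randomized algorithms that know the constraints and have unlimited computing power. In particular, binary packing constraints admit a constant ratio in polynomial time if and only if $d=O(\log n)$. We also determine how the exponent falls when the ratio is relaxed to $1/\alpha$. It is $d/\alpha^{1\pm o(1)}$ for binary entries and $d/\alpha^{2\pm o(1)}$ for polynomially bounded integer entries.
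\end{abstract}

\section{Introduction}
Let $E$ be a ground set of $n$ elements. For $f:2^E\to\mathbb{R}_{\ge0}$ write $f_S(T)=f(S\cup T)-f(S)$. The function is \emph{monotone submodular} if each marginal value $f_S(e)$ is nonnegative and does not increase as $S$ grows. Given a value oracle for such a function, we study the problem
\[
\max\{f(S): a(S)\le b\},\qquad a(S)=\sum_{e\in S}a(e),
\]
where the columns $a(e)\in\{0,\dots,\Delta\}^d$ and the capacities $b\in\mathbb{Z}_{\ge1}^d$ are explicit. The constraints are \emph{binary} if $\Delta=1$.

For constant $d$, Kulik et al.~\cite{KST} obtain the ratio $1-1/e-\varepsilon$, which is optimal~\cite{NW}, by enumerating $n^{\Omega(d)}$ sets. Mizrachi et al.~\cite{MSSU} obtain $1/e-\varepsilon$ deterministically, using a greedy dynamic program indexed by all load vectors. For general $d$, the algorithm of Azar and Gamzu~\cite{AG} runs in polynomial time, but loses a power of $d$ that depends on the width, i.e., the smallest ratio of a capacity to an entry of its row.

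Li~\cite{Li} asked for an efficient deterministic algorithm whose ratio does not depend on the width. For constant $d$ and $\Delta$, he gave a $(1/2-\varepsilon)$-approximation with $O(n\log\log n)$ queries. It builds a \emph{shadow set} by guessing the columns of up to $d/\varepsilon$ optimal elements, so the hidden constant can be as large as $2^{d^2/\varepsilon}$. Inamdar~\cite{Ina} recently obtained $1-1/e-\varepsilon$ in linear time over matchoids, which include binary constraints, with a factor exponential in the square of the solution size. These results leave open \emph{how many packing constraints an efficient algorithm can handle, and how many queries per element they cost}.

The lower bounds we know of do not answer this. The hardness results of Chekuri and Khanna~\cite{CK} and of Doron-Arad et al.~\cite{DKM} are conditional and concern linear objectives, for which $n$ queries suffice. For constant ratios, the latter give time $n^{\Omega(\sqrt d)}$ under Gap-ETH. The oracle bounds for $p$-extendible systems~\cite{FHK} rely on hiding the constraint.

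\subsection{Results Overview}

\paragraph{Constant ratios.} In Section~\ref{sec:alg} we give an algorithm that is single-exponential in $d$, for all capacities.

\begin{theorem}\label{thm:alg}
For $0<\varepsilon<1/2$, there is a deterministic $(1/2-\varepsilon)$-approximate algorithm with running time $n\cdot(\Delta/\varepsilon)^{O(d/\varepsilon^2)}$.
\end{theorem}

In Section~\ref{sec:lb} we show that this form of running time is necessary for any constant ratio.

\begin{theorem}\label{thm:lb}
For every $\alpha\ge2$ there are $c,C>0$ such that, for all $\Delta\ge1$, $d\ge C$ and $n\ge d(\Delta+1)^C$, every randomized $1/\alpha$-approximate algorithm needs $n\cdot(\Delta+1)^{cd}$ queries.
\end{theorem}

Hence a constant ratio under binary constraints is possible in polynomial time exactly when $d=O(\log n)$, and in time $n^{1+o(1)}$ exactly when $d=o(\log n)$. Taking $\Delta$ to be a small power of $n$ shows that the $n^{\Omega(d)}$ cost of~\cite{KST} cannot be avoided.

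\paragraph{Smaller ratios.} The rate at which the exponent falls depends on the size of the entries.

\begin{theorem}\label{thm:bin}
Let $\Delta=1$.
\begin{enumerate}
\item[(i)] For $3\le\alpha\le d$, the ratio $1/\alpha$ can be achieved deterministically in time $n\cdot\alpha^{O(d/\alpha)}$.
\item[(ii)] For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every $\alpha\ge2$ there is $C$ such that, for $d\ge C$ and $n\ge Cd$, every randomized $1/\alpha$-approximate algorithm needs $2^{c_\varepsilon d/\alpha^{1+\varepsilon}}$ queries, even if all capacities are $1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:int}
Let $\Delta$ be arbitrary.
\begin{enumerate}
\item[(i)] For $\alpha\ge3$, the ratio $1/\alpha$ can be achieved deterministically in time $n\cdot 2^{\poly(d)}(\log_2 2\Delta)^d\Delta^{O(d/\alpha^2)}$.
\item[(ii)] For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $\alpha\ge2$ and $c_\varepsilon d\ge\alpha^{2+\varepsilon}$, then every randomized $1/\alpha$-approximate algorithm needs $n^{c_\varepsilon d/\alpha^{2+\varepsilon}}$ queries for infinitely many $n$, even if $\Delta\le n$.
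\end{enumerate}
\end{theorem}

We do not determine whether the ratio in Theorem~\ref{thm:alg} can be raised to $1-1/e-\varepsilon$ at single-exponential cost.

\paragraph{Conventions.} We assume that $f(\varnothing)=0$, that every singleton is feasible, and that no column is zero (such elements can be taken at the start). $\OPT$ denotes an optimal set. Queries and real arithmetic have unit cost. A randomized $1/\alpha$-approximate algorithm always returns a feasible set, whose expected value is at least $f(\OPT)/\alpha$. Queries are counted in the worst case.

\section{A Linear Time $(1/2-\varepsilon)$-Approximate Deterministic Algorithm}\label{sec:alg}

\paragraph{Algorithm overview.} As in~\cite{Li}, we first find a shadow set for the elements that use small capacities, and then solve a residual problem of large width. We build the shadow set with the greedy dynamic program of~\cite{MSSU}, changed in two ways.

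First, we store only load vectors near the segment from $0$ to the capacity vector. Eisenbrand and Weismantel~\cite{EW} do this for linear objectives by reordering the optimum with the Steinitz lemma. Our analysis needs a random order, so we instead waste capacity whenever the load falls behind the segment. Second, we freeze the partial solution at $O(\varepsilon^{-2})$ checkpoints, which raises the ratio from $1/e$ to $1/2$.

Let $1/\delta\ge10$ be an integer, let $c\in\mathbb{Z}_{\ge1}^d$ and let $\Lambda>0$. Put
\[
\nu=1+\delta/2,\qquad \beta(t)=\lfloor\nu tc\rfloor,\qquad R=2\Lambda\Delta/\delta^3,\qquad m=(1-2\delta)/\delta^2.
\]
The state set $\cU$ consists of $c$ and all integer vectors $0\le u\le c$ with $\|u-\beta(t)\|_1\le R$ for some $t\in[0,1-\delta]$. Since $\beta$ is monotone and bounded by $c$ on this interval,
\begin{equation}\label{eq:states}
|\cU|\le1+(1+\|c\|_1)\,2^{\min\{d,R\}}\binom{d+\lfloor R\rfloor}{d}.
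\end{equation}

\begin{algorithm}[H]
\small
\caption{Shadow Set Algorithm $(c,\Lambda,\delta)$}\label{alg:shadow}
\For{each chain $0=v_0\le v_1\le\dots\le v_m$ in $\cU$}{
$S_0\leftarrow\varnothing$\;
\For{$j=1,\dots,m$}{
\For{each $u\in\cU$ with $u\ge v_{j-1}$, in increasing order of $\|u\|_1$}{
$T_j[u]\leftarrow$ the best set among $S_{j-1}$ and all $T_j[u']+e$ with $u'\in\cU$, $u'\ge v_{j-1}$, $u'+a(e)\le u$\;}
$S_j\leftarrow T_j[v_j]$\;}
Add $S_m$ to the output list\;}
\end{algorithm}

Ties are broken by a fixed rule, so $T_j$ depends only on $v_0,\dots,v_{j-1}$. By induction, $S_{j-1}\subseteq T_j[u]$ and $a(T_j[u])\le u$. The value $f(T_j[u])$ is monotone in $u$. The running time is $O(ndm|\cU|^{m+2})$.

\begin{proposition}\label{prop:shadow}
Suppose that $a(O)\le c$ and $\sum_i a_i(O)/c_i\le\Lambda$. Then some set $S$ listed by Algorithm~\ref{alg:shadow} satisfies $f_S(O)\le(1+\delta)f(S)+3\delta f(O)$.
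\end{proposition}

\subsection{A path through the state set}

Give each $o\in O$ an independent uniform arrival time $t_o\in[0,1]$, and let $O[s,t)$ be the set of elements arriving in $[s,t)$. For $0\le t\le1-\delta$ define
\[
w_i(t)=\max_{0\le s\le t}\{\beta_i(s)+a_i(O[s,t))\},\qquad
u_i(t)=\min\{w_i(t),\;c_i-a_i(O[t,1-\delta))\}.
\]
Then $u(0)=0$ and $u(t)\le c$. Both terms in the minimum grow at least as fast as the arriving load, so
\begin{equation}\label{eq:path}
u(t')\ge u(t)+a(O[t,t'))\qquad\text{for }t\le t'.
\end{equation}
Call a time $t$ \emph{good} if $u(t)\in\cU$.

\begin{lemma}\label{lem:good}
$\int_0^{1-\delta}\Pr[t\text{ is not good}]\,dt\le\delta^2$.
\end{lemma}
\begin{proof}
Fix a row $i$, and let $\lambda=a_i(O)/c_i\le1$ and $r=\nu c_i$. Consider a first-come-first-served queue of speed $r$, in which $o$ is a job of size $a_i(o)$. Its unfinished work just before time $t$ is
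\[
z(t)=\max_{0\le s\le t}\{a_i(O[s,t))-r(t-s)\}.
\]
We bound $Z=\E\int_0^\infty z(t)\,dt$ by the Pollaczek--Khinchine argument. Job $o$ waits for time $z(t_o)/r$ and is then served for time $a_i(o)/r$, so
\[
\int_0^\infty z(t)\,dt=\sum_{o\in O}\Big(\frac{a_i(o)z(t_o)}{r}+\frac{a_i(o)^2}{2r}\Big).
\]
The value $z(t_o)$ equals the work at time $t_o$ in the queue without $o$. That queue is independent of $t_o$ and never has more work than $z$, so $\E z(t_o)\le Z$. Hence $Z\le\lambda Z/\nu+\lambda\Delta/(2\nu)$, which gives $Z\le\lambda\Delta/\delta$.

The integer $w_i(t)-\beta_i(t)$ is less than $z(t)+1$, so it is at most $\lceil z(t)\rceil$. The queue is busy for total time at most $\lambda$. Therefore
\[
\int_0^{1-\delta}\E(u_i(t)-\beta_i(t))_+\,dt\le\lambda\Delta/\delta+\lambda.
\]
For the other direction let $X=a_i(O[t,1-\delta))$. We have $\beta_i(t)+\E X\le\nu(1-\delta)c_i\le(1-\delta/2)c_i$ and $\operatorname{Var}X\le\lambda\Delta c_i$. Using $w_i\ge\beta_i$ and $(x-y)_+\le x^2/(4y)$ for $y>0$, we get
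\[
\E(\beta_i(t)-u_i(t))_+\le\E(X-\E X-\delta c_i/2)_+\le\lambda\Delta/(2\delta).
\]
Summing over the rows gives $\int_0^{1-\delta}\E\|u(t)-\beta(t)\|_1\,dt\le2\Lambda\Delta/\delta=\delta^2R$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shadow}}
\begin{proof}
As in the analysis of residual random greedy~\cite{BFNS}, we use the fact that the current solution does not know which optimal element comes next. Let the history $H_t$ consist of the set $O[t,1-\delta)$ and the arrivals before time $t$. Once the other arrival times are fixed, $H_t$ is the same for all $t_o\in[t,1-\delta)$. So for every nonnegative function $\phi$,
\begin{equation}\label{eq:hazard}
\begin{split}
\E\big[\phi(t_o,H_{t_o})\mathbf 1_{t_o<1-2\delta}\big]
&=\int_0^{1-2\delta}\frac{\E[\phi(t,H_t)\mathbf 1_{t\le t_o<1-\delta}]}{1-\delta-t}\,dt\\
&\le\frac1\delta\int_0^{1-2\delta}\E\phi(t,H_t)\,dt.
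\end{split}
\end{equation}

Let $v_j$ be the first state of $\cU$ that $u$ visits during $[j\delta^2,1-\delta]$, or $c$ if there is none. Consider the iteration of the algorithm for this random chain. \emph{Phase} $j$ is the interval $[(j-1)\delta^2,j\delta^2)$. For a good time $t$ in phase $j$ we have $v_{j-1}\le u(t)\le v_j$, and we put $S(t)=S_{j-1}$ and $T(t)=T_j[u(t)]$. The states $v_0,\dots,v_{j-1}$ have been visited by time $t$, so both sets are determined by $t$ and $H_t$.

Let $G$ be the set of elements that arrive at good times before $1-2\delta$. Suppose that $o\in G$ arrives in phase $j$. By~\eqref{eq:path}, the set $T(t_o)+o$ is a candidate for $T_j[v_j]$, and for $T(t)$ at each later good time $t$ of the phase. Telescoping gives
\[
f(S_m)\ge\sum_{o\in G}f_{T(t_o)}(o).
\]
Fix a deterministic order $\prec$ on $O$ and let $y_o(S)=f_{S\cup\{o':\,o'\prec o\}}(o)$. Then $y_o(S)\le f_S(o)$, the function $y_o$ is nonincreasing, and $\sum_oy_o(S)=f_S(O)$. Since $S(t_o)\subseteq S_m$,
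\begin{equation}\label{eq:gain}
f(S_m)\ge f_{S_m}(O)-\sum_{o\in O\setminus G}y_o(\varnothing)-\sum_{o\in G}\big[y_o(S(t_o))-y_o(T(t_o))\big].
\end{equation}
By~\eqref{eq:hazard} and Lemma~\ref{lem:good}, $\Pr[o\notin G]\le2\delta+\delta$. So the first sum has expectation at most $3\delta f(O)$. At a good time $t$ in phase $j$, the terms $y_o(S(t))-y_o(T(t))$ are nonnegative, and their sum over all of $O$ is
\[
f_{S(t)}(O)-f_{T(t)}(O)\le f(T(t))-f(S(t))\le f(S_j)-f(S_{j-1}).
\]
Each phase has length $\delta^2$, so by~\eqref{eq:hazard} the second sum in~\eqref{eq:gain} has expectation at most $\delta\,\E f(S_m)$. The claimed inequality thus holds in expectation, and hence for some chain.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:split}
For the residual problem we use a threshold version of the multiplicative weights method of~\cite{AG,Li}. Its proof is in Appendix~\ref{app:wide}.

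\begin{lemma}\label{lem:wide}
If every entry is at most $\delta^2/d$ times the capacity of its row, then the ratio $1/2-2\delta$ can be achieved deterministically in time $n\cdot\poly(d/\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $1/\delta=\lceil6/\varepsilon\rceil$ and $H=d\Delta/\delta^3$. Call row $i$ \emph{large} if $b_i\ge H$, and \emph{small} otherwise. Let $E_1$ be the set of elements with a nonzero entry in a small row, and let $E_2=E\setminus E_1$. A feasible set has at most $dH$ elements of $E_1$.

Delete each element of $\OPT$ independently with probability $4\delta$. By submodularity, the expected remaining value is at least $(1-4\delta)f(\OPT)$. By Chebyshev's inequality, a large row keeps load above $(1-3\delta)b_i$ with probability at most $\Delta/(\delta^2b_i)\le\delta/d$. Hence some $O\subseteq\OPT$ has $f(O)\ge(1-5\delta)f(\OPT)$ and $a_i(O)\le(1-3\delta)b_i$ in all large rows. Let $O_1=O\cap E_1$ and $O_2=O\cap E_2$.

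For each large row, guess an integer $1\le j_i<1/\delta$ with $(j_i-1)\delta b_i\le a_i(O_1)\le j_i\delta b_i$. Set
\[
c_i=\min\{\lfloor j_i\delta b_i\rfloor,\,dH\Delta\},\qquad c'_i=(1-j_i\delta)b_i.
\]
In small rows, which $E_2$ does not use, set $c_i=c'_i=b_i$. For the right guess, $a(O_1)\le c$ and $a(O_2)\le c'$. In large rows $c'_i\ge\delta H=d\Delta/\delta^2$.

Run Algorithm~\ref{alg:shadow} on $E_1$ with $\Lambda=d$. For each listed set $S$, apply Lemma~\ref{lem:wide} to $f_S$ on $E_2$ with capacities $c'$, obtaining $S'$. Return the best union $S\cup S'$; all of these unions are feasible. For the set $S$ that Proposition~\ref{prop:shadow} provides for $O_1$,
\[
f(O)\le f(S)+f_S(O_1)+f_S(O_2)\le(2+\delta)f(S)+3\delta f(\OPT)+\frac{f_S(S')}{1/2-2\delta}.
\]
Thus $f(S\cup S')\ge(1/2-2\delta)(1-8\delta)f(\OPT)\ge(1/2-\varepsilon)f(\OPT)$. There are at most $\delta^{-d}$ guesses, and~\eqref{eq:states} gives $|\cU|=(\Delta/\delta)^{O(d)}$. This proves the time bound.
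\end{proof}

\section{Query Lower Bounds}\label{sec:lb}

\paragraph{Overview of the construction.} We build constraints for which every large feasible set is close to one of exponentially many nearly disjoint \emph{centers}. We then define an objective that is small near every center. Removing the effect of one center creates a valuable feasible set, and a single query can detect this for only a few centers.

The constraints are a randomized product, in the style of clique hardness proofs~\cite{BS,CCK}, of a random constraint system. The objective follows the idea of the matroids of Balcan and Harvey~\cite{BH}. Their construction needs nearly disjoint sets, whereas the neighborhoods of our centers can share a large number of elements. We make the overlaps small by hashing.

\paragraph{Parameters.} Fix $\alpha\ge2$, an integer $s\ge1$, and $\rho\in\{1,16\alpha\}$. Let $L$ be the least positive integer such that $L\ge48\alpha\rho B$, where
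\[
w=s+\lceil4\log_2L\rceil,\qquad B=(w+1)^s.
\]
Then $L=O_s(\alpha\rho\log^s\alpha)$. Put
\[
\tau=2L,\qquad 1/\gamma=\lceil10^5w(4L)^{1/s}\rceil,\qquad w'=w+\lceil\ln(4L)/\gamma\rceil,\qquad k=12Lw'.
\]
The size of the instance is controlled by integers $p\ge8\tau$ and $N\ge N_0$, where $N_0$ is a large absolute constant. Let
\[
q=p^{1/\gamma},\qquad K=LN,\qquad M=3BN,\qquad\text{so that}\qquad K\ge16\alpha\rho M.
\]

\subsection{A constraint system with nearly disjoint solutions}

By Friedman's theorem~\cite{Fri}, for $N\ge N_0$ there is a simple $16$-regular graph on $[N]$ whose second eigenvalue is at most $8$. So any set of $\pi N$ vertices has at least $8N\pi(1-\pi)$ outgoing edges. We call the vertices \emph{cells}.

Each cell has $q^8p^{16}=q^{8+16\gamma}$ \emph{atoms}, and each atom puts a label from $[q]$ on each of the $16$ edges at its cell. An \emph{assignment} is a set of atoms, at most one per cell, such that atoms in adjacent cells put the same label on their common edge. It is \emph{complete} if it has $N$ atoms, and \emph{nearly complete} if it has at least $(1-\gamma)N$.

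\begin{lemma}\label{lem:centers}
There are labels and a family $\cZ$ of nearly complete assignments, called centers, with the following properties.
\begin{enumerate}
\item[(a)] Every nearly complete assignment $x$ satisfies $|x\setminus z|\le64\gamma N$ for some $z\in\cZ$.
\item[(b)] The family $\cZ^*$ of complete centers has at least $p^N=q^{\gamma N}$ members.
\item[(c)] Every nonempty $J\subseteq\cZ$ with $|J|\le\tau$ has a member that shares at most $1000\gamma N$ atoms with the union of the others.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $T$ of atoms, let $\ell(T)$ be the number of distinct pairs (edge, label) that it uses. Call a labeling \emph{sparse} if every $T$ with at most $\tau$ atoms per cell satisfies
\begin{equation}\label{eq:sparse}
\ell(T)\ge(8-32\gamma)|T|-16\gamma N.
\end{equation}
Choose all labels independently and uniformly. Fix a set $x^*$ with one atom per cell, and condition on the event that it is an assignment. Suppose that $T$ violates~\eqref{eq:sparse}, and let $T'=T\setminus x^*$ have $t$ atoms. Expose the labels of $x^*$, and then the $16t$ labels of $T'$ one at a time. Since $\ell(T\cap x^*)\ge8|T\cap x^*|$, at least $(8+32\gamma)t+16\gamma N$ labels of $T'$ repeat an earlier label on the same edge. Each does so with conditional probability at most $2\tau/q$. There are at most $(\tau+1)^Nq^{(8+16\gamma)t}$ choices of $T'$, and at most $2^{16t}$ choices of the repeating labels. So the conditional probability that the labeling is not sparse is at most
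\[
\sum_{t\ge1}\Big(\frac{4\tau}{p}\Big)^{16t}\Big(\frac{\tau+1}{p^{16}}\Big)^N\le\frac12.
\]
The expected number of complete assignments is $q^{(8+16\gamma)N}q^{-8N}=p^{16N}$. Hence some sparse labeling has at least $p^{16N}/2$ complete assignments. We fix it.

Let $x_1,\dots,x_j$ be nearly complete assignments, with $j\le\tau$ and union $T$. Suppose that $x_i$ misses $m_iN$ cells and has $\pi_iN$ \emph{new} atoms, i.e., atoms in no earlier assignment. It contributes a new pair to $\ell(T)$ only on an edge that joins two new atoms or meets a missed cell. By expansion, there are at most $8\pi_iN-4N\pi_i(1-\pi_i)+16m_iN$ such edges. Summing and comparing with~\eqref{eq:sparse}, we obtain
\begin{equation}\label{eq:key}
\sum_i\pi_i(1-\pi_i)\le8\gamma\sum_i\pi_i+4\gamma+4\sum_im_i\le16\gamma j.
\end{equation}
Let $\cZ^*$ be a maximal family of complete assignments with pairwise intersections of size at most $64\gamma N$. Extend it to a maximal such family $\cZ$ of nearly complete assignments.

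\emph{Property (a).} By maximality, $x$ shares more than $64\gamma N$ atoms with some center $z$, and we can take $z\in\cZ^*$ if $x$ is complete. For the sequence $z,x$ we have $1-\pi_2>64\gamma$, while~\eqref{eq:key} gives $\min\{\pi_2,1-\pi_2\}\le64\gamma$. So $\pi_2\le64\gamma$.

\emph{Property (b).} Fix $z\in\cZ^*$, and consider the complete assignments $x$ with $|x\setminus z|\le64\gamma N$. Starting from $x_1=z$, append one that has at least $\gamma N/2$ new atoms for as long as possible. For the first $50$ terms, the first inequality of~\eqref{eq:key} gives $(1-72\gamma)\sum_{i\ge2}\pi_i\le12\gamma$. So the process stops after at most $48$ steps. Every such $x$ then uses one of at most $49$ listed atoms in all but $\gamma N/2$ cells. Their number is therefore at most $50^N(q^{16})^{\gamma N/2}=50^Np^{8N}$. Thus $|\cZ^*|\ge p^{8N}/(2\cdot50^N)\ge p^N$.

\emph{Property (c).} Let $J$ be a minimal counterexample, with $j$ members and union $T$. The bound on pairwise intersections gives $j\ge17$. Remove one member, and peel off the others one at a time using minimality. This shows that $|T|\ge(j-1)(1-1001\gamma)N\ge0.9jN$. So at least $2|T|-jN\ge0.8jN$ atoms are private, i.e., lie in only one member.

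Now order $J$ at random. Private atoms are always new. A shared atom of a member has appeared earlier with probability at least $1/2$, so $\E[1-\pi]\ge500\gamma$ for each member. The left side of~\eqref{eq:key} therefore has expectation at least $0.8j\cdot500\gamma>16\gamma j$, a contradiction.
\end{proof}

\subsection{The packing constraints}

There are $9N$ \emph{variables}: the atom of each cell and the label of each edge. Each has at most $q^{16}$ values. A tuple of cells \emph{reads} the variables of its cells and of the edges at those cells.

\begin{lemma}\label{lem:tuples}
There is a list of $K$ tuples in $[N]^{w'}$ with the following properties.
\begin{enumerate}
\item[(a)] If $|X|\le2000\gamma N$, then fewer than $2N$ tuples have more than $s$ of their first $w$ coordinates in $X$.
\item[(b)] Any $2N$ tuples cover at least $(1-\gamma)N$ cells.
\item[(c)] If variable $y$ is read by $k_y$ tuples, then $\sum_{y:\,k_y>k}k_y^2\le110N$.
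\end{enumerate}
\end{lemma}
\begin{proof}
Choose the tuples independently and uniformly. For a set $X$ as in (a), a tuple has more than $s$ of its first $w$ coordinates in $X$ with probability at most $(2000\gamma w)^s\le1/(4L)$. If $|X|<(1-\gamma)N$, a tuple lies inside $X$ with probability at most $e^{-\gamma w'}\le1/(4L)$. In either case, $2N$ tuples do so with probability at most $\binom K{2N}(4L)^{-2N}\le(e/8)^{2N}\le8^{-N}$. Hence (a) or (b) fails with probability at most $2\cdot4^{-N}$.

Each $k_y$ is binomial with mean at most $k/6$, so $\Pr[k_y\ge x]\le2^{-x}$ for $x\ge k$ by the Chernoff bound. The sum in (c) has expectation at most $9N\sum_{x\ge1}x^22^{-x}=54N$, so (c) fails with probability less than $1/2$.
\end{proof}

The ground set $E_0$ consists of the pairs $(v,x)$, where $v$ is a tuple of the list and $x$ is an assignment on exactly the cells of $v$. Thus $|E_0|\le Kq^{16w'}$. We want a set to be feasible precisely when it has at most one element per tuple and its elements agree on all variables. The first condition takes $K$ binary rows of capacity $1$. Given that condition, agreement on a variable $y$ can be enforced in two ways.

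\paragraph{Pairwise encoding.} This is the gadget of~\cite{DKM}, applied to digits. Write the value of $y$ in base $\Delta+1$. For each digit position and each pair $v<v'$ of tuples reading $y$, create two rows of capacity $\Delta$. An element with digit $i$ has entries $(i,\Delta-i)$ if it belongs to $v$, and $(\Delta-i,i)$ if it belongs to $v'$. Two such elements fit together if and only if their digits agree. Using this for every variable, with $q\ge\Delta+1$, gives
\begin{equation}\label{eq:rows1}
O(Nk^2\log_{\Delta+1}q)\text{ rows.}
\end{equation}

\paragraph{Partition encoding.} Two partitions of $[\ell]$ into $k$ classes are \emph{qualitatively independent} if each class of one meets each class of the other. Let $P(\ell,k)$ be the largest size of a pairwise qualitatively independent family. Gargano, K\"orner and Vaccaro~\cite{GKV} proved that $\limsup_{\ell}\ell^{-1}\log_2P(\ell,k)=2/k$. Choose $\ell_0$ with $P(\ell_0,k)\ge2^{\ell_0/k}$. Concatenating such families gives $q^{16}$ partitions of a set of size $\ell\le16k\log_2q+\ell_0$.

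If $k_y\le k$, create $\ell$ binary rows of capacity $1$ and give each value of $y$ its own partition of these rows. An element of the $j$th tuple reading $y$ occupies the $j$th class of the partition for its value. Elements of different tuples then collide if and only if their values differ. For variables with $k_y>k$, use the pairwise encoding with $\Delta=1$. If $p\ge2^{\ell_0}$, Lemma~\ref{lem:tuples}(c) gives a total of
\begin{equation}\label{eq:rows2}
O(Nk\log_2q)\text{ binary rows of capacity }1.
\end{equation}

\subsection{The objective function}

Let $h$ assign an independent fair bit to each pair $(j,\text{atom})$ with $j\in[w]$. For an assignment $x$ and a tuple $v$, define $h_v(x)\in\{0,1\}^w$ as follows. Its $j$th bit is the bit of the pair formed by $j$ and the atom of $x$ in cell $v_j$, or $0$ if $x$ misses that cell.

Consider the finite space of triples $(v,h,\sigma)$ with $\sigma\in\{0,1\}^w$. Let the measure $\mu$ give each triple the probability of its $h$. For an element $e=(v,x)$ and a center $z$, put
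\[
X_e=\{(v,h,h_v(x)):h\text{ arbitrary}\},\qquad
Y_z=\{(v,h,\sigma):\operatorname{dist}(\sigma,h_v(z))\le s\},
\]
where $\operatorname{dist}$ is the Hamming distance and $Y_z$ ranges over all tuples. Note that $\mu(X_e)=1$. We write $X_S$ and $Y_J$ for unions, and let $D(J)=\sum_{z\in J}\mu(Y_z)-\mu(Y_J)$.

\begin{lemma}\label{lem:overlap}
(a) If $|J|\le\tau$, then $D(J)\le M|J|$. (b) For every feasible $S$, there is a center $z$ such that $X_e\subseteq Y_z$ for all but at most $2N$ elements $e\in S$.
\end{lemma}
\begin{proof}
(a) Take $z\in J$ from Lemma~\ref{lem:centers}(c). By induction, it suffices to show that $\mu(Y_z\cap Y_{J-z})\le M$. There are at most $1001\gamma N$ cells in which $z$ has no atom or has a shared atom. By Lemma~\ref{lem:tuples}(a), fewer than $2N$ tuples have more than $s$ such cells among their first $w$ coordinates. A ball of radius $s$ has at most $B$ points, so these tuples contribute at most $2NB$.

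For any other tuple $v$, at least $w-s$ bits of $h_v(z)$ are uniform, mutually independent, and independent of all $h_v(z')$ with $z'\in J-z$. The ball of $z$ therefore meets another ball with probability at most $\tau B^22^{-(w-s)}\le2B^2/L^3\le1/L$. These tuples contribute at most $KB/L=NB$.

(b) We may assume that $|S|\ge2N$. By Lemma~\ref{lem:tuples}(b), the elements of $S$ together form a nearly complete assignment $x$. Take $z$ from Lemma~\ref{lem:centers}(a), and apply Lemma~\ref{lem:tuples}(a) to the cells of $x\setminus z$. For all but $2N$ tuples $v$ used by $S$, the words $h_v(x)$ and $h_v(z)$ differ in at most $s$ bits for every $h$.
\end{proof}

For $S\subseteq E_0$ and $J\subseteq\cZ$, define
\begin{equation}\label{eq:f}
g(S,J)=\mu(X_S\cup Y_J)-\sum_{z\in J}\big(\mu(Y_z)-2M\big),\qquad
f(S)=\min\Big\{K,\min_{|J|\le L}g(S,J)\Big\}.
\end{equation}
The function $g$ is a coverage function minus a modular function, so it is submodular on the disjoint union of $E_0$ and $\cZ$. By Lemma~\ref{lem:overlap}(a), $g(S,J)\ge g(\varnothing,J)\ge M|J|$ for $|J|\le2L$. Thus the next lemma applies.

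\begin{lemma}\label{lem:submod}
Let $g(S,J)$ be jointly submodular and monotone in $S$. Suppose that $g(\varnothing,\varnothing)=0$, and that $g(S,J)\ge N|J|$ for $|J|\le2L$. Then the function $f$ in~\eqref{eq:f} is monotone submodular, and $f(\varnothing)=0$.
\end{lemma}
\begin{proof}
Only submodularity needs an argument. If $f(S)=K$, then $f(S\cup S')+f(S\cap S')\le K+f(S')$ by monotonicity, and symmetrically if $f(S')=K$. Otherwise, let $J$ and $J'$ attain the minima for $S$ and $S'$. The inequality $f(\cdot)\le g(\cdot,J\cup J')$ holds even if $|J\cup J'|>L$, because the right side is then at least $LN=K$. Therefore
\[
f(S\cup S')+f(S\cap S')\le g(S\cup S',J\cup J')+g(S\cap S',J\cap J')\le f(S)+f(S').\qedhere
\]
\end{proof}

For $z\in\cZ^*$, let $O_z$ be the feasible set formed by the restrictions of $z$ to the $K$ tuples. Then $\mu(X_{O_z})=K$ and $X_{O_z}\subseteq Y_z$. For $|J|\le L$ this gives
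\begin{equation}\label{eq:planted}
\mu(X_{O_z}\cap Y_{J-z})\le\mu(Y_z\cap Y_{J-z})\le D(J+z)\le M(|J|+1).
\end{equation}

\subsection{Proof of Theorems~\ref{thm:bin}(ii) and~\ref{thm:int}(ii)}
\begin{proof}
Take $\rho=1$ and an integer $s>4/\varepsilon$. By Lemma~\ref{lem:overlap}(b), every feasible $S$ has
\[
f(S)\le2N+2M\le3M\le3K/(16\alpha).
\]
For $z\in\cZ^*$, define $f^z$ by~\eqref{eq:f} with $J$ restricted to subsets of $\cZ-z$. It is monotone submodular by Lemma~\ref{lem:submod}. For such $J$, inequality~\eqref{eq:planted} gives
\[
g(O_z,J)=K-\mu(X_{O_z}\cap Y_J)+g(\varnothing,J)\ge K-M,
\]
so $f^z(O_z)\ge K-M$.

For each $S$ with $f(S)<K$, fix a minimizer $J(S)$. Then $f^z(S)=f(S)$ unless $f(S)<K$ and $z\in J(S)$. So each query distinguishes $f$ from at most $L$ of the functions $f^z$.

Consider an algorithm with $Q$ queries, where $(Q+1)L\le|\cZ^*|/(4\alpha)$, and count its output as one more query. Fix its random bits and choose $z\in\cZ^*$ uniformly. With probability at least $1-1/(4\alpha)$, it receives the same answers on $f^z$ as on $f$. Its expected value is therefore at most $3K/(16\alpha)+K/(4\alpha)<(K-M)/\alpha$. Hence the ratio $1/\alpha$ requires
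\[
Q\ge p^N/(4\alpha L)-1\ge q^{\gamma N/2}.
\]

For Theorem~\ref{thm:bin}(ii), let $p=\max\{8\tau,2^{\ell_0}\}$, and take $N$ as large as~\eqref{eq:rows2} allows. Then $\log_2Q=\Omega(\gamma d/k)$ and $|E_0|=O_{\alpha,\varepsilon}(d)$. Here and below, we pad the instance with zero rows and worthless elements.

For Theorem~\ref{thm:int}(ii), let $p\to\infty$, put $\Delta=q-1$ and $n=Kq^{16w'}$, and take $N=\Theta(d/k^2)$ as in~\eqref{eq:rows1}. Then $\log_nQ=\Omega(\gamma d/(k^2w'))$.

Up to factors polylogarithmic in $\alpha$, we have $L=\alpha$ and $1/\gamma=w'=\alpha^{1/s}$. Thus $k/\gamma=O_\varepsilon(\alpha^{1+\varepsilon})$ and $k^2w'/\gamma=O_\varepsilon(\alpha^{2+\varepsilon})$. In both theorems the assumption on $d$ ensures $N\ge N_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
To gain the factor $n$, we make the algorithm search for a center and an element at the same time.

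\begin{proof}
Take $\rho=16\alpha$, $s=1$ and $p=\max\{8\tau,\lceil(\Delta+1)^\gamma\rceil\}$. Then $1\le\log_{\Delta+1}q=O_\alpha(1)$, so~\eqref{eq:rows1} allows $N=\Theta_\alpha(d)$. Replace each $e\in E_0$ by $n'=\lfloor n/|E_0|\rfloor$ copies $(e,i)$ with the same column. For large $C$ we have $n'\ge1$.

Introduce independent coins $\xi_i$ for $i\in[n']$ and $\zeta_z$ for $z\in\cZ$, with $\Pr[\xi_i=1]=1/\rho$ and $\Pr[\zeta_z=1]=1-1/\rho$. Let $\mu'$ be $\rho$ times the product of $\mu$ and the law of the coins. Put $X'_{(e,i)}=X_e\times\{\xi_i=1\}$ and $Y'_z=Y_z\times\{\zeta_z=1\}$, and let
\[
g'(S,J)=|S|/\rho+\mu'(X'_S\cup Y'_J)-\sum_{z\in J}\big(\mu'(Y'_z)-2\rho M\big).
\]
Define $f'$ from $g'$ as in~\eqref{eq:f}. Applying Lemma~\ref{lem:overlap}(a) to the centers of $J$ whose coins equal $1$ gives $g'(\varnothing,J)\ge\rho M|J|$ for $|J|\le2L$. This holds for any joint law of the coins, so Lemma~\ref{lem:submod} applies for any such law.

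We have $\mu'(X'_{(e,i)})=1$, and $X_e\subseteq Y_z$ implies $\mu'(X'_{(e,i)}\setminus Y'_z)=1/\rho$. A feasible set $S$ has at most $K$ elements, so Lemma~\ref{lem:overlap}(b) gives
\[
f'(S)\le2K/\rho+2N+2\rho M\le5K/(16\alpha).
\]

For $(z,i)\in\cZ^*\times[n']$, define $f^{z,i}$ in the same way, but with the coupling $\xi_i=1-\zeta_z$. All other coins remain independent, and no marginal law changes. Let $O=O_z\times\{i\}$. Under the coupling $X'_O\cap Y'_z$ has measure zero, so~\eqref{eq:planted} gives $\mu'(X'_O\cap Y'_J)\le M(|J|+1)$ for all $|J|\le L$. As before, $f^{z,i}(O)\ge K-M$.

A point of the original space is covered by $X'_S\cup Y'_J$ when at least one coin in a certain set equals $1$. If this set contains both $\xi_i$ and $\zeta_z$, the coupling raises the probability of this event to $1$. Otherwise it leaves the probability unchanged. Hence the coupling never decreases $g'$. Moreover, $f^{z,i}(S)\ne f'(S)$ requires that $f'(S)<K$, that $z$ lies in a fixed minimizer for $S$, and that $S$ contains a copy with index $i$. Since $f'(S)<K$ implies $|S|<\rho K$, each query distinguishes at most $L\rho K$ pairs $(z,i)$.

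We have $5K/(16\alpha)+K/(4\alpha)<(K-M)/\alpha$. So the preceding argument, with a uniform pair $(z,i)$, shows that the ratio $1/\alpha$ requires
\[
Q+1\ge\frac{n'|\cZ^*|}{4\alpha L\rho K}\ge n\cdot\frac{q^{\gamma N}}{8\alpha L\rho K^2q^{16w'}}.
\]
When $d$ is large in terms of $\alpha$, this gives $Q\ge nq^{\gamma N/2}\ge n(\Delta+1)^{cd}$.
\end{proof}

\section{Faster Algorithms for Smaller Ratios}

For $3\le\alpha<24$, both remaining upper bounds follow from Theorem~\ref{thm:alg}. We therefore assume that $\alpha\ge24$, and fix $\delta=1/10$. Each algorithm returns the best set it finds.

\subsection{Proof of Theorem~\ref{thm:bin}(i)}
\begin{proof}
Define $H$, $E_1$ and $E_2$ as in Section~\ref{sec:split}. If $\OPT\cap E_2$ has half the optimal value, Lemma~\ref{lem:wide} suffices. Otherwise $O=\OPT\cap E_1$ has half the optimal value.

Let $c_i=\min\{b_i,dH\}$ and $\kappa=\alpha/24$. Give $o\in O$ the size $\sum_ia_i(o)/c_i$, so that the total size is at most $d$. At most $\kappa$ elements have size above $d/\kappa$, and we treat them as singleton parts. Next-fit packing splits the rest into at most $2\kappa+1$ parts of size at most $d/\kappa$. So some part $P$ has $f(P)\ge f(\OPT)/(8\kappa)$.

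If $P$ is a singleton, the best singleton suffices. Otherwise, Proposition~\ref{prop:shadow} with $\Lambda=d/\kappa$ gives a set $S$ with $f(P)\le2.1f(S)+0.3f(P)$. Thus $f(S)\ge f(P)/3\ge f(\OPT)/\alpha$. Here $R=\Theta(d/\alpha)$ and $\|c\|_1=\poly(d)$. Since $d\le\alpha^{d/\alpha}$, inequality~\eqref{eq:states} gives $|\cU|=\alpha^{O(d/\alpha)}$, and the time bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}(i)}
We extend the rounding idea that Doron-Arad et al.~\cite{DKM} use to obtain the ratio $\Omega(1/\sqrt d)$ for linear objectives.

\begin{proof}
Call $e$ light if $a(e)\le b/(100d)$. If the light elements of $\OPT$ have half the optimal value, Lemma~\ref{lem:wide} suffices. Otherwise the set $O$ of its other elements has half the optimal value, and $|O|\le k:=100d^2$.

For each row, sort $O$ by decreasing entry, and call every prefix of length at least $2$ a \emph{conflict}. Conflicts are counted separately for each row. Let $\kappa=\lfloor\alpha/12\rfloor\ge2$. A random $\kappa$-coloring of $O$ has at most $d\sum_{r\ge2}\kappa^{1-r}\le2d/\kappa$ monochromatic conflicts in expectation. Fix a coloring that meets this bound.

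Scan each color class, and start a new part whenever the next element would make the current part contain more than $d/\kappa^2$ conflicts. No conflict is counted at two such moments, so there are at most $3\kappa$ parts. Hence some part $P$ has $f(P)\ge f(\OPT)/(6\kappa)$ and contains at most $d/\kappa^2$ conflicts.

We give each $o\in P$ a cap $\bar a(o)\ge a(o)$, with $\sum_o\bar a(o)\le b$. In row $i$, let $r_i\ge0$ be the length of the longest prefix contained in $P$. Let $\mu_i$ be the entry of the next element of $O$, or $0$ if there is none. That element is not in $P$, so $a_i(P)\le b_i-\mu_i$.
\begin{itemize}
\item Elements of $P$ outside the prefix have entries at most $\mu_i$. If $\mu_i=0$, their caps are $0$. Otherwise, round their entries up to multiples of the largest $2^j\le\mu_i/k$ with $j\in\mathbb Z$. This adds at most $\mu_i$ in total, and each cap takes one of $2k+1$ values.
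\item Elements in positions $2,\dots,r_i$ keep their exact entries.
\item If $r_i\ge1$, the first element receives what is left of $b_i$.
\end{itemize}
At most $d/\kappa^2$ entries are kept exactly. So we can enumerate $2^{\poly(d)}(\log_22\Delta)^d(\Delta+1)^{d/\kappa^2}$ systems of nonnegative caps, each with sum at most $b$, that include this one.

For each system, go through the caps and add an element of largest marginal value among those that fit the current cap, if any does. The resulting set $S$ is feasible. For the right system, the step for $o$ gains at least $f_S(o)$. Hence $f(S)\ge f(P)/2\ge f(\OPT)/\alpha$.
\end{proof}

\appendix
\section{Supplementary Materials of Section~\ref{sec:alg}}
\subsection{Proof of Lemma~\ref{lem:wide}}\label{app:wide}
\begin{proof}
Let $x_i(S)$ be the load of row $i$ divided by its capacity, and let $V$ be the optimal value. We may assume that $V>0$.

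For a single knapsack, \cite[Proposition 3.6]{LFKK} computes in deterministic linear time a number $\Gamma$ such that the optimal value lies in $[\Gamma,8\Gamma]$. Apply it to the knapsack $\sum_ix_i(S)\le1$. Its solutions are feasible for us, and $\OPT$ splits into at most $2d+1$ of them. So $\Gamma\le V\le8(2d+1)\Gamma$. After trying $O(\delta^{-1}\log2d)$ values, we may assume that we know $\theta\in[(1-\delta)V/2,V/2]$.

Let $\lambda=d/\delta$, and define
\[
\Phi(S)=\frac1\lambda\ln\sum_ie^{\lambda x_i(S)},\qquad
p_S(o)=\frac{\sum_ie^{\lambda x_i(S)}x_i(o)}{\sum_ie^{\lambda x_i(S)}}.
\]
Then $\Phi(\varnothing)\le\delta$ and $\Phi(S)\ge\max_ix_i(S)$. Since $\lambda x_i(o)\le\delta$, we also have $\Phi(S+o)-\Phi(S)\le(1+\delta)p_S(o)$.

Starting from $S=\varnothing$, make passes over the ground set and add $o\notin S$ whenever $f_S(o)\ge\theta p_S(o)$. Stop as soon as some $x_i(S)$ exceeds $1-\delta$, or after a pass in which $\sum_ix_i(S)$ grows by at most $\delta/\lambda$. The set remains feasible, and there are at most $d\lambda/\delta+1$ passes.

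In the first case,
\[
f(S)\ge\theta\,\frac{\Phi(S)-\Phi(\varnothing)}{1+\delta}\ge\theta\,\frac{1-2\delta}{1+\delta}\ge(1/2-2\delta)V.
\]
In the second case, let $S_0$ be the set at the start of the last pass. During that pass all prices are at most $e^\delta p_{S_0}$, and every $o\in\OPT\setminus S$ is rejected. Hence $f_S(\OPT)\le\theta e^\delta\sum_{o\in\OPT}p_{S_0}(o)\le\theta e^\delta$, and $f(S)\ge(1-e^\delta/2)V\ge(1/2-\delta)V$.
\end{proof}

\end{document}
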